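# The Best Dependency Graph for Distributed Learning on Shuffled Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a distributed gradient method, an executor with many neighbours often waits for stragglers, while one with few neighbours learns little from each iteration. We find the best compromise, up to a universal constant, for constrained smooth convex problems whose dataset is split at random, at accuracies down to the statistical one. We optimize over all directed dependency graphs, consensus weights and stable step sizes, and the result holds for every distribution of the computation times. The optimal convergence time is a planar last-passage time. It is attained by a directed ring lattice, cut open in one regime, whose degree does not depend on the distribution. The lower bound follows from a comparison between the waiting time in an arbitrary graph and in a planar array. Under Pareto computation times, cliques and expanders are polynomially slower than the ring.**

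## I. Introduction

Consider a cluster in which each executor holds part of a dataset and starts an iteration only after its predecessors in a *dependency graph* have completed the previous one. Neglia, Calbi, Towsley and Vardoyan [1] asked which graph minimizes the time needed to train a model when computation times are random. They multiplied an approximate formula for the duration of an iteration by a spectral-gap bound on the number of iterations. On this basis they found that the clique is the best ring lattice, and that expanders of moderate degree can improve on it.

That calculation compares two families of graphs and treats an upper bound as exact. The bound also allows an adversary to place the data, whereas in a cluster the data can be shuffled. Later work found that the number of iterations is then much less sensitive to the topology [4]. To identify the best graph, one needs a lower bound on time that holds for every graph and accounts for learning and waiting together.

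We prove such a bound and show that it is attained. Let $K_0$ be the number of iterations that centralized gradient descent needs for accuracy $\epsilon$. Let $N$ be the number of executors that together hold a statistically sufficient sample, and put $d_*=\max\{1,N/K_0\}$. Fill an array of size $(N/d_*)\times K_0$ with independent entries, each distributed as the maximum of $d_*$ computation times. Our main result, Theorem V.1, is the following.

> Up to a universal constant, the smallest expected convergence time over all dependency graphs is the expected weight of the heaviest monotone path in this array. If $N\ge K_0$, it is attained by the directed ring lattice of degree $\lfloor d_*\rfloor$. Otherwise it is attained by the directed cycle with one link removed.

The computation times need only have a finite mean. The main difficulty is the lower bound, because a competing graph may be irregular and its paths may merge and revisit executors. We show that the same quantity, which we call the *reach*, determines how much a node can learn and forces it to wait.

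Sect. II describes the model. Sect. III relates reach to accuracy, and Sect. IV relates it to time. Sect. V proves the main theorem and compares the usual topologies. Sect. VI discusses earlier work and the scope of the result.

## II. Notation and Background

The goal is to minimize $F=\frac1m\sum_{s=1}^m f_s$ over a closed convex set $X\subset\mathbb R^\nu$, where the dimension is arbitrary. Each of $n$ nodes holds $b=m/n$ examples, and $F_j$ is the average loss at node $j$. We assume:

- *A1)* Each $f_s$ is convex with $\lambda$-Lipschitz gradient on $\mathbb R^\nu$, and $\|\nabla f_s\|\le L$ on $X$.
- *A2)* All nodes start from a fixed point of $X$ within distance $R$ of a minimizer $x^*$. We write $F^*=F(x^*)$.
- *A3)* The partition of the examples is uniformly random.
- *A4)* The computation times $\tau_j(k)\ge0$ are i.i.d., with distribution function $H$ and finite mean.

Let $N_i$ be the set of predecessors of $i$. The consensus matrix $P=(p_{ij})$ is row-stochastic, with $p_{ij}=0$ unless $j\in N_i\cup\{i\}$. We consider the updates

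$$x_i(k+1)=\Pi_X\Big(\sum_jp_{ij}x_j(k)-\sum_j\alpha_{ij}(k)\nabla F_j(x_j(k))\Big),\qquad 0\le\alpha_{ij}(k)\le\frac{p_{ij}+\mathbf 1_{i=j}}{\lambda}.\tag{1}$$

A diagonal $\alpha(k)$ gives the method of [1], [2]. The choice $\alpha_{ij}=\alpha p_{ij}$ gives the variant in which each node takes its gradient step before transmitting. On a clique with equal weights, this variant is the parameter-server iteration.

Node $i$ is ready to work on $x_i(k)$ at time $T_i(k)$, where

$$T_i(0)=0,\qquad T_i(k+1)=\max_{j\in N_i\cup\{i\}}\big(T_j(k)+\tau_j(k)\big).\tag{2}$$

A *design* consists of a graph, a consensus matrix, step sizes, and an output that is a finite convex combination of iterates. All of these are fixed in advance, and may depend on $H$ and on the parameters. Its *running time* is the largest $T_i(k)$ among the iterates used. It is *$\epsilon$-accurate* if its output $\hat x$ satisfies $\mathbb E F(\hat x)-F^*\le\epsilon$ on every problem obeying A1–A3. We denote by $T^*$ the infimum of the expected running time over all $\epsilon$-accurate designs.

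Define

$$K_0=\frac{\lambda R^2}{\epsilon},\qquad N=\frac{L^2R^2}{b\epsilon^2},\qquad \delta=\frac N{K_0}=\frac{L^2}{\lambda b\epsilon},\qquad d_*=\max\{1,\delta\}.$$

Throughout the paper,

$$K_0\ge1,\qquad 16\le N\le n/36.\tag{3}$$

The lower limits exclude targets for which a constant number of iterations or executors is enough. The upper limit says that $\epsilon\ge6LR/\sqrt m$. This is the order of the worst-case statistical error with $m$ examples.

For $s>0$, $H^s$ is a distribution function, and we write $M(s)$ for its mean. For integer $s$, it is the law of the maximum of $s$ computation times. We let $H^0$ be the law of the constant $0$. Since $M(s)=\int_0^\infty(1-H^s)$, the function $M$ is increasing and concave, with $M(0)=0$.

## III. Convergence speed: iterations

Let $Z_0=a,Z_1,\dots$ be the Markov chain with transition matrix $P$. It moves from a node to one of its predecessors or stays in place. The *reach* of node $a$ after $K$ iterations is

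$$\rho_a(K)=\sum_j\mathbb E\min\Big\{1,\ \delta\sum_{l=0}^{K-1}p_{Z_l,j}\Big\}.$$

Each step distributes a credit $\delta$ among the executors, and no executor can receive more than one unit in total. Directly from the definition,

$$\rho_a(0)=0,\qquad \rho_a(1)\ge\min\{1,\delta\},\qquad 0\le\rho_a(K+1)-\rho_a(K)\le\delta.\tag{4}$$

### A. An error bound

The first proposition combines the usual projected-gradient inequality with the stability argument of [5], in the network form of [6], [7].

**Proposition III.1.** *Suppose $\alpha_{ij}(k)\le p_{ij}/\lambda$. Define matrices by $u(0)=0$ and $u(k+1)=Pu(k)+\alpha(k)$, and suppose their entries are at most $c$ for $k\le K$. Fix $a$ with $W=\sum_ju_{aj}(K)>0$, and set*

$$\kappa_{i,k}=\frac1W\,(P^{K-1-k})_{ai}\sum_j\alpha_{ij}(k),\qquad 0\le k<K.$$

*These weights sum to one, and*

$$\sum_{i,k}\kappa_{i,k}\,\mathbb E\big[F(x_i(k+1))-F^*\big]\le\frac{R^2}{2W}+\frac{4cL^2}{b}.\tag{5}$$

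*By convexity, the output $\sum\kappa_{i,k}x_i(k+1)$ obeys the same bound. Its running time is at most $T_a(K)$.*

*Proof.* The weights sum to one because $u(K)=\sum_kP^{K-1-k}\alpha(k)$. If $\kappa_{i,k}>0$, then (2) gives $T_i(k+1)\le T_a(K)$.

Write $x_j=x_j(k)$. The point $x^+=x_i(k+1)$ minimizes over $X$ the 1-strongly convex function

$$\Phi(x)=\sum_j\Big[\frac{p_{ij}}2\|x-x_j\|^2+\alpha_{ij}(k)\big(F_j(x_j)+\langle\nabla F_j(x_j),x-x_j\rangle\big)\Big].$$

Hence $\Phi(x^*)\ge\Phi(x^+)+\frac12\|x^+-x^*\|^2$. Smoothness and the step restriction give $\Phi(x^+)\ge\sum_j\alpha_{ij}(k)F_j(x^+)$. Bounding $\Phi(x^*)$ by convexity, we obtain

$$\sum_j\alpha_{ij}(k)\big(F_j(x^+)-F_j(x^*)\big)\le\frac12\sum_jp_{ij}\|x_j-x^*\|^2-\frac12\|x^+-x^*\|^2.$$

Multiply by $(P^{K-1-k})_{ai}$ and sum over $i$ and $k$. The right side telescopes to at most $R^2/2$. Since $\mathbb EF_j(x^*)=F^*$, it remains to prove

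$$\mathbb EF(x_i(k))\le\mathbb EF_j(x_i(k))+4cL^2/b\qquad\text{for all }i,j\text{ and }k\le K.\tag{6}$$

Represent the partition by a uniform bijection $\pi$ from $m$ storage slots to the examples. Exchange the contents of a slot $s$ at node $j$ and a slot $s'$ at node $j'$. Let $x'$ be the resulting iterates, and put $\Delta_i(k)=\|x_i(k)-x'_i(k)\|$. Projections are nonexpansive, as are gradient steps of size at most $1/\lambda$. Therefore

$$\Delta_i(k+1)\le\sum_hp_{ih}\Delta_h(k)+\frac{2L}b\big(\alpha_{ij}(k)+\alpha_{ij'}(k)\big).$$

It follows that $\Delta_i(k)\le\frac{2L}b(u_{ij}(k)+u_{ij'}(k))\le4cL/b$. The exchange preserves the law of $\pi$, so

$$\mathbb Ef_{\pi(s')}(x_i(k))=\mathbb Ef_{\pi(s)}(x_i'(k))\le\mathbb Ef_{\pi(s)}(x_i(k))+4cL^2/b.$$

Averaging over all $s'$ and over the slots $s$ of node $j$ gives (6). □

### B. Reach is necessary and sufficient

**Proposition III.2.** *Fix any graph and consensus matrix.*

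*i) If $\rho_a(K)\ge8N$, some choice of step sizes and output is $\epsilon$-accurate and has running time at most $T_a(K)$.*

*ii) Every $\epsilon$-accurate design uses an iterate $x_a(K)$ with $\rho_a(K)\ge N/256$.*

*Proof.* *i)* Define $v(0)=0$ and

$$v_{ij}(k+1)=\min\{1,(Pv(k))_{ij}+\delta p_{ij}\}.$$

By induction and Jensen's inequality, $v_{aj}(K)$ is at least the $j$-th term of $\rho_a(K)$. Take $c=b\epsilon/(8L^2)$ and $\alpha(k)=c\,(v(k+1)-Pv(k))$. Then $0\le\alpha_{ij}(k)\le p_{ij}/(8\lambda)$ and $u=cv$. Thus $W\ge8cN=R^2/\epsilon$, and (5) is at most $\epsilon$.

*ii)* Let $\nu=\lfloor bN/16\rfloor$ and $z=R/\sqrt\nu$. By (3), we have $bN/32\le\nu\le m$ and $z\ge4\epsilon/L$. Take $X=[0,z]^\nu$ and start from $0$. For each coordinate $h$, give $\lfloor m/\nu\rfloor$ examples the loss $-Lx^{(h)}$. The remaining losses are zero. Then A1 and A2 hold, and on $X$,

$$F(x)-F^*\ge\frac L{2\nu}\big(\nu z-\|x\|_1\big).\tag{7}$$

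Put $q_{ij}=p_{ij}+\mathbf 1_{i=j}$. Define $w(0)=0$ and

$$w_{ij}(k+1)=\min\{1,(Pw(k))_{ij}+\delta q_{ij}\}.$$

Fix any partition, and let $n_{jh}$ be the number of examples for coordinate $h$ at node $j$. The variables $y_i(k)=x_i^{(h)}(k)/z$ satisfy

$$y_i(k+1)\le\min\Big\{1,\sum_jp_{ij}y_j(k)+\delta\sum_jq_{ij}n_{jh}\Big\}.$$

Since $\min\{1,\cdot\}$ is subadditive and the $n_{jh}$ are integers, induction gives $y_i(k)\le\sum_jn_{jh}w_{ij}(k)$. Summing over $h$,

$$\|x_a(K)\|_1\le zb\sum_jw_{aj}(K).\tag{8}$$

We next compare $w$ with the reach. Fix $j$ and $K\ge1$. Let $Y_j=\min\{1,\delta\sum_{l<K}p_{Z_l,j}\}$. Let $S$ be the first $l<K$ with $\delta\sum_{t\le l}p_{Z_t,j}\ge1$, or $S=K$ if there is none. Then

$$\mathbf 1_{S<K}\le Y_j,\qquad \delta\sum_{l<S}p_{Z_l,j}\le Y_j.$$

The process $w_{Z_l,j}(K-l)+\delta\sum_{t<l}q_{Z_t,j}$ is a submartingale. Optional stopping gives

$$w_{aj}(K)\le\mathbb P(S<K)+\delta\,\mathbb E\sum_{l<S}q_{Z_l,j}.$$

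Moreover,

$$\mathbb E\sum_{l<S}\mathbf 1_{Z_l=j}\le\mathbf 1_{a=j}+\mathbb E\sum_{l<S}\mathbf 1_{Z_{l+1}=j}=\mathbf 1_{a=j}+\mathbb E\sum_{l<S}p_{Z_l,j}.$$

Using also $w\le1$, we find $w_{aj}(K)\le3\mathbb EY_j+\min\{1,\delta\}\mathbf 1_{a=j}$. By (4), $\sum_jw_{aj}(K)\le4\rho_a(K)$.

Suppose every iterate used has reach below $N/256$. Then (8) gives $\|\hat x\|_1<zbN/64\le\nu z/2$. By (7), the error exceeds $Lz/4\ge\epsilon$ for every partition. □

## IV. Convergence speed: time

Fix $a$ and $K$, and write $\xi_j(e)=\tau_j(K-e)$ for $1\le e\le K$. A *backward path* is a sequence $i_0=a,i_1,\dots,i_K$ with $i_e\in N_{i_{e-1}}\cup\{i_{e-1}\}$. Unrolling (2) gives

$$T_a(K)=\max_{\text{backward paths}}\ \sum_{e=1}^K\xi_{i_e}(e).\tag{9}$$

We compare (9) with a planar problem. Fill an $h\times k$ array with independent entries of law $H^{d_*}$. A *monotone path* joins opposite corners and increases either the row or the column by one at each step. Let $\Lambda(h,k)$ be the expected weight of the heaviest such path, with $\Lambda(0,0)=0$.

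The function $\Lambda$ is symmetric and nondecreasing. Cutting the array into blocks shows that, for positive integers $c$,

$$c\,\Lambda(h,k)\le\Lambda(ch,ck)\le c^2\Lambda(h,k).\tag{10}$$

A *staircase* is a choice of one cell per row, with nondecreasing columns. Every staircase lies on a monotone path. Conversely, each cell of a monotone path is its first cell in some row or in some column. The path is therefore covered by a staircase and a transposed staircase. Hence the heaviest staircase in a $k\times k$ array has mean weight at least $\Lambda(k,k)/2$.

### A. From an arbitrary graph to independent layers

**Proposition IV.1.** *For any graph and consensus matrix, there are random variables $\sigma_1,\dots,\sigma_K\in[0,\delta]$ with*

$$\mathbb E\sum_l\sigma_l=\rho_a(K)$$

*such that $T_a(K)$ stochastically dominates*

$$U=\max_k\ \max_{1\le e_1<\dots<e_k\le K}\ \sum_{l=1}^k\omega_l(e_l).$$

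*Here, conditionally on $(\sigma_l)$, the variables $\omega_l(e)$ are independent with laws $H^{\sigma_l}$.*

Two kinds of dependence must be handled. A path can meet the same executor repeatedly, so we split each computation time into independent pieces. Different continuations of a path can also overlap, and we control this with the arithmetic-geometric mean inequality.

*Proof.* *Splitting the computation times.* A *history* is a sequence $\mathbf z=(z_0,\dots,z_l)$, with $z_0=a$ and $l\le K$, that the chain follows with positive probability. Define

$$r_j(\mathbf z)=\min\Big\{1,\delta\sum_{t\le l}p_{z_t,j}\Big\},\qquad I_j(\mathbf z)=\big(r_j(\mathbf z^-),\,r_j(\mathbf z)\big].$$

Here $\mathbf z^-$ omits the last node, and $r_j(\emptyset)=0$. When $p_{z_l,j}>0$, let

$$\sigma(\mathbf z,j)=|I_j(\mathbf z)|/p_{z_l,j}\in[0,\delta].$$

Set $\sigma_l=\sigma((Z_0,\dots,Z_{l-1}),Z_l)$. Its conditional mean given $Z_0,\dots,Z_{l-1}$ is $\sum_j|I_j(Z_0,\dots,Z_{l-1})|$. Summing over $l$ gives $\mathbb E\sum_l\sigma_l=\rho_a(K)$.

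The endpoints of all the intervals $I_j(\mathbf z)$ cut $(0,1]$ into finitely many pieces. For each pair $(j,e)$, attach to each piece $A$ an independent variable of law $H^{|A|}$. Their maximum has law $H$, so we may take it to be $\xi_j(e)$. Let $\xi_j(e;I)$ be the maximum over the pieces in $I$, or $0$ if $I$ is empty. It has law $H^{|I|}$ and is at most $\xi_j(e)$.

*Two recursions.* We define random vectors $V_{\mathbf z}$ and $U_{\mathbf z}$, indexed by $e=0,\dots,K$. Both vanish when $l=K$, and empty maxima are zero. For $l<K$, write $p_j=p_{z_l,j}$, let $\mathbf zj$ be the history extended by $j$, and set

$$V_{\mathbf z}(e)=\max_{j:\,p_j>0}\ \max_{e<e'\le K}\big[\xi_j(e';I_j(\mathbf z))+V_{\mathbf zj}(e')\big].$$

A backward path can follow a history and pause so as to enter its $l$-th node at index $e_l$, for any increasing sequence $(e_l)$. Hence $V_{(a)}(0)\le T_a(K)$.

To define $U_{\mathbf z}$, draw a single $j$ with probability $p_j$. Then draw independent variables $\omega(e')$ of law $H^{\sigma(\mathbf z,j)}$ and an independent copy of $U_{\mathbf zj}$. Set

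$$U_{\mathbf z}(e)=\max_{e<e'\le K}\big[\omega(e')+U_{\mathbf zj}(e')\big].$$

Since all weights are nonnegative, $U_{(a)}(0)$ has the law of $U$.

*Comparison.* We prove by downward induction on $l$ that

$$\mathbb P(V_{\mathbf z}\le y)\le\mathbb P(U_{\mathbf z}\le y)\qquad\text{for all }y\in(-\infty,\infty]^{K+1},\tag{11}$$

where the inequalities between vectors are coordinatewise. The case $l=K$ is immediate. Both sides vanish if $y$ has a negative coordinate, so assume $y\ge0$. Put

$$\bar y(e')=\min_{e<e'}y(e),\qquad \varphi_s(v)=\prod_{e'=1}^KH^s\big(\bar y(e')-v(e')\big).$$

For each node $j$, all the vectors $V_{\mathbf zj'}$ use only pieces of node $j$ lying to the right of $r_j(\mathbf z)$. They are therefore jointly independent of the variables $\xi_j(e';I_j(\mathbf z))$, which are also independent of each other. Conditioning on these vectors and applying the weighted arithmetic-geometric mean inequality, we obtain

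$$\mathbb P(V_{\mathbf z}\le y)=\mathbb E\prod_j\varphi_{|I_j(\mathbf z)|}(V_{\mathbf zj})=\mathbb E\prod_j\varphi_{\sigma(\mathbf z,j)}(V_{\mathbf zj})^{p_j}\le\sum_jp_j\,\mathbb E\varphi_{\sigma(\mathbf z,j)}(V_{\mathbf zj}).$$

This step uses no independence among the vectors $V_{\mathbf zj}$.

Now $\varphi_s(v)$ is the probability that $v(e')\le\bar y(e')-\omega(e')$ for all $e'\ge1$, where the $\omega(e')$ are independent with law $H^s$. It is thus an average of indicators of the kind appearing in (11). By the induction hypothesis, the last sum is at most

$$\sum_jp_j\,\mathbb E\varphi_{\sigma(\mathbf z,j)}(U_{\mathbf zj})=\mathbb P(U_{\mathbf z}\le y).$$

This proves (11). Taking $\mathbf z=(a)$ and $y=(x,\infty,\dots,\infty)$ completes the proof. □

### B. The time needed for a given reach

**Proposition IV.2.** *For any graph and consensus matrix, let $\rho=\rho_a(K)>0$ and $r=\rho/\delta$. Then*

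$$\mathbb ET_a(K)\ge\begin{cases}\max\big\{r\Lambda(1,1),\ \tfrac12\Lambda(\lfloor r/8\rfloor,\lfloor r/8\rfloor)\big\},&\delta\ge1,\\[3pt] \Lambda(\lceil\rho/4\rceil,\lceil r/2\rceil),&\delta<1.\end{cases}$$

*Proof.* *Case $\delta\ge1$.* Take $e_l=l$ in Proposition IV.1. By concavity of $M$,

$$\mathbb EU\ge\mathbb E\sum_lM(\sigma_l)\ge rM(\delta)=r\Lambda(1,1).$$

For the second bound, condition on $(\sigma_l)$. Group the layers $l=1,\dots,K$ into consecutive blocks, closing a block as soon as its sum of $\sigma_l$ reaches $\delta$. If $B$ blocks are completed, then $\sum_l\sigma_l<(2B+1)\delta$. Put $k=\lceil B/2\rceil$, so that $\mathbb E[k+1]\ge r/4$.

At least $k-1$ layers follow the $k$-th block. We can therefore define

$$\Omega_{h,t}=\max_{l\in\text{block }h}\omega_l(l+t),\qquad 1\le h\le k,\quad 0\le t<k.$$

These variables are conditionally independent, and each stochastically dominates the law $H^\delta$. Given a staircase $t_1\le\dots\le t_k$, the choice $e_l=l+t_h$ for $l$ in block $h$ is strictly increasing. Hence

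$$\mathbb E[U\mid(\sigma_l)]\ge\tfrac12\Lambda(k,k).$$

Let $k_1=\lfloor r/8\rfloor$, which we may assume is positive. By (10),

$$\Lambda(k,k)\ge\Big\lfloor\frac k{k_1}\Big\rfloor\Lambda(k_1,k_1)\ge\Big(\frac{k+1}{k_1}-1\Big)\Lambda(k_1,k_1).$$

The factor in parentheses has mean at least one, which proves the claim.

*Case $\delta<1$.* Let $D=\lfloor r/2\rfloor$ and $K'=K-D$. By (4), $\rho_a(K')\ge\rho/2$. Let $S_j$ be the first time $l\ge1$ with $Z_l=j$. Then

$$\min\Big\{1,\delta\sum_{l<K'}p_{Z_l,j}\Big\}\le\mathbf 1_{S_j\le K'}+\sum_{l<\min\{S_j,K'\}}p_{Z_l,j}.$$

Each term on the right has mean $\mathbb P(S_j\le K')$. The expected number of distinct nodes among $Z_1,\dots,Z_{K'}$ is therefore at least $\rho/4$.

Fix a history that visits $h=\lceil\rho/4\rceil$ distinct nodes $j_1,\dots,j_h$ at times $1\le l_1<\dots<l_h\le K'$. The array

$$\xi_{j_s}(l_s+t),\qquad 1\le s\le h,\quad 0\le t\le D,$$

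has independent entries of law $H$. Every monotone path in it is contained in a backward path: follow the history, and pause at $j_s$ once for each step along row $s$. By (9), $\mathbb ET_a(K)\ge\Lambda(h,D+1)$. Finally, $D+1\ge\lceil r/2\rceil$. □

## V. The Best Dependency Graph

### A. Rings

The *ring design* uses the directed ring lattice $N_i=\{i-1,\dots,i-d\}$ modulo $n$, with equal weights $1/(d+1)$, and the parameters

$$d=\lfloor d_*\rfloor,\qquad \alpha_{ij}=\frac{p_{ij}}{32\lambda},\qquad K=\lceil32K_0\rceil.$$

Any prescribed node outputs the average of its own iterates $x_a(1),\dots,x_a(K)$.

**Theorem V.1.** *There is a universal constant $C$ such that, for every distribution $H$ and all parameters satisfying (3),*

$$\frac{\Lambda^*}{C}\le T^*\le C\Lambda^*,\qquad\text{where }\ \Lambda^*=\Lambda\big(\lceil N/d_*\rceil,\lceil K_0\rceil\big).$$

*The ring design is always $\epsilon$-accurate. It attains the upper bound when $\delta\ge1$. When $\delta<1$, the bound is attained on the directed cycle with one link removed. Neither design depends on $H$.*

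*Proof.* *Lower bound.* By Proposition III.2, any $\epsilon$-accurate design uses an iterate with $\rho\ge N/256$. For this iterate, $r=\rho/\delta\ge K_0/256$. We apply Proposition IV.2 and (10) in three cases.

- If $\delta<1$, then $\Lambda^*\le1024^2\Lambda(\lceil\rho/4\rceil,\lceil r/2\rceil)$.
- If $\delta\ge1$ and $r\ge8$, then $\lceil K_0\rceil\le4096\lfloor r/8\rfloor$, so $\Lambda^*\le4096^2\Lambda(\lfloor r/8\rfloor,\lfloor r/8\rfloor)$.
- If $\delta\ge1$ and $r<8$, then $K_0<2048$ and $r\ge1/256$, so $\Lambda^*\le256\cdot2048^2\,r\Lambda(1,1)$.

*Accuracy of the ring.* Lift the chain to a walk on $\mathbb Z$ with steps uniform on $\{0,\dots,d\}$. Between entering and leaving a window of $d+1$ consecutive sites, the walk advances by at most $2d$. Its mean step is $d/2$, so by Wald's identity it spends at most $4$ steps in the window on average. The expected number of visits to a given site at positive times is therefore at most $4/(d+1)$.

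Each node has at most $1+\lfloor Kd/n\rfloor$ lifts in $\{0,\dots,Kd\}$. Thus

$$\sum_{l=1}^K(P^l)_{ij}\le\frac4{d+1}\Big(1+\Big\lfloor\frac{Kd}n\Big\rfloor\Big)\le\frac4\delta.$$

For $\delta\ge1$, the last inequality holds because $Kd\le33N<n$. For $\delta<1$, it holds because $d=1$ and $K/n\le1/\delta$.

Proposition III.1 now applies with $c=1/(8\lambda\delta)=b\epsilon/(8L^2)$ and $W=K/(32\lambda)\ge R^2/\epsilon$. The right side of (5) is at most $\epsilon$. Each iteration receives total weight $1/K$, and by rotational symmetry $\mathbb EF(x_i(k))$ does not depend on $i$. Hence the running average of any node is $\epsilon$-accurate.

*Running time for $\delta\ge1$.* Label nodes by their backward displacement $y\in\{0,\dots,Kd\}$ from $a$. These nodes are distinct because $Kd<n$. Group them according to $\lceil y/d\rceil$. For each index $e$ and each group, take the largest $\xi_j(e)$ in that group.

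These maxima are independent, and each is stochastically dominated by the law $H^\delta$. A backward path selects a staircase among them. Therefore

$$\mathbb ET_a(K)\le\Lambda(K+1,K+1)\le33^2\Lambda^*.$$

*The open cycle for $\delta<1$.* Node $1$ has no predecessor, and each node $i\ge2$ has the single predecessor $i-1$. Set $p_{11}=1$, and $p_{i,i-1}=\delta$, $p_{ii}=1-\delta$ for $i\ge2$. Take

$$a=\lceil32N\rceil+2\le33N,\qquad K=\lceil4a/\delta\rceil\le133\lceil K_0\rceil.$$

The chain spends a geometric time $G_j$ of mean $1/\delta$ at each node $j=a,\dots,2$. By Markov's inequality, it reaches node $1$ within $K$ steps with probability at least $3/4$. On this event, for $2\le j<a$,

$$\sum_{l<K}p_{Z_l,j}=\delta G_{j+1}+(1-\delta)G_j.$$

Concavity and the inequality $\mathbb P(G_j>t)\ge1-\delta t$ give

$$\mathbb E\min\big\{1,\delta(\delta G_{j+1}+(1-\delta)G_j)\big\}\ge\mathbb E\min\{1,\delta G_j\}\ge\tfrac12.$$

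Each such node thus contributes at least $\frac12-\frac14$ to the reach, and $\rho_a(K)\ge(a-2)/4\ge8N$. Proposition III.2 supplies an $\epsilon$-accurate design. Backward paths are staircases in a $K\times a$ array, so

$$\mathbb ET_a(K)\le\Lambda(a,K)\le133^2\Lambda^*.\qquad\square$$

### B. Explicit rates

We evaluate $T^*$ for the unit-mean distributions used in [1]: uniform, exponential, and Pareto with shape $\beta>1$. From here on, constants may depend on $\beta$.

**Proposition V.2.** *The optimal time has the order shown below. In every row it is attained by the ring design, with no link removed.*

| Computation times | Order of $T^*$ |
|---|---|
| Uniform | $K_0$ |
| Exponential | $K_0(1+\ln d_*)$ |
| Pareto, $\beta>2$ | $K_0\,d_*^{1/\beta}$ |
| Pareto, $1<\beta<2$, with $\delta\ge1$ | $(NK_0)^{1/\beta}$ |

*Proof.* A fixed path gives $\Lambda^*\ge K_0M(d_*)$, and the largest entry of the array gives $\Lambda^*\ge M(NK_0)$. For $s\ge1$, $M(s)$ has order $1$, $1+\ln s$ and $s^{1/\beta}$ for the three distributions. This proves the lower bounds.

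For the upper bounds we use the path counting of [8], [9]. Fix $x$, and put $q=1-H(x)$ and $s=K\sqrt{dq}$. Let $Y$ be the largest number of weights exceeding $x$ on a backward path of the ring. Choosing $h\le K$ indices and $h$ nondecreasing displacements gives

$$\mathbb P(Y\ge h)\le\binom Kh\binom{Kd+h}hq^h\le\Big(\frac{2\mathrm e^2s^2}{h^2}\Big)^h.$$

This remains valid when the path wraps around the ring, because weights at distinct indices are independent. Summing over $h$ gives $\mathbb EY\le2\mathrm es+1$. Counting all accessible weights gives $\mathbb EY\le K(Kd+1)q\le2s^2$. Consequently,

$$\mathbb ET_a(K)\le\int_0^\infty\min\{K,\ 7s(x),\ 7s(x)^2\}\,dx.\tag{12}$$

Substituting the three tails gives the table. □

More generally, (12) shows that for $\delta<1$ the closed cycle is optimal within a factor depending only on $H$ whenever $\int_0^\infty\sqrt{1-H}<\infty$.

The ring design also applies to losses that are only convex and $L$-Lipschitz on $\mathbb R^\nu$, such as the hinge loss. Replace each loss by its Moreau envelope with $\lambda=L^2/\epsilon$, which lowers it by at most $\epsilon/2$. The proof of Proposition III.1 does not use the optimality of $x^*$, so we may keep the original minimizer. Now $\delta=1/b$, and the directed cycle reaches accuracy $3\epsilon/2$ in $\lceil32L^2R^2/\epsilon^2\rceil$ iterations. The spectral-gap bound used in [1] is larger by a factor of order $n^2$.

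### C. Cliques, expanders and undirected graphs

**Proposition V.3.** *Let the computation times be Pareto with shape $\beta>1$. The expected running time of an $\epsilon$-accurate design is*

*i) $\Omega\big(K_0N^{1/\beta}/D\big)$ if its graph has diameter $D$;*

*ii) $\Omega\big(K_0^{(\beta+1)/(2\beta)}N^{1/\beta}/\ln(nK_0)\big)$ if $P$ is symmetric.*

*Proof.* Take an iterate used by the design with $\rho=\rho_a(K)\ge N/256$. By (4), $K\ge\max\{1,K_0/256\}$. At least $\rho$ nodes lie on backward paths from $a$, so

$$\mathbb ET_a(K)=\Omega(N^{1/\beta}).\tag{13}$$

Suppose that a set $B\ni a$ has all pairwise distances at most $D$. Divide the indices into windows of length $2D$. In each window, a backward path can spend the first half travelling to the node of $B$ that carries the largest weight in the second half. Therefore

$$\mathbb ET_a(K)\ge\lfloor K/(2D)\rfloor\,M(D|B|).\tag{14}$$

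For *i)*, use (14) with $B$ the set of all nodes if $K\ge2D$, and use (13) otherwise.

For *ii)*, we use Carne's inequality [11]. It states that a symmetric stochastic matrix satisfies

$$(P^l)_{ij}\le2\exp\big(-\mathrm{dist}(i,j)^2/(2l)\big),$$

where distance is measured in the graph of positive entries. Let $B$ be the ball around $a$ of radius $t=\lceil\sqrt{2K\ln(2Kn^2)}\rceil$. Since $\delta\le n$,

$$\rho\le|B|+\delta\sum_{l=1}^K\sum_{j\notin B}(P^l)_{aj}\le|B|+1.$$

Hence $|B|\ge N/512$. If $K\ge4t$, apply (14) with $D=2t$. Otherwise $K=O(\ln(nK))$, and we apply (13). In both cases,

$$\mathbb ET_a(K)=\Omega\big(K^{(\beta+1)/(2\beta)}N^{1/\beta}/\ln(nK)\big).$$

The expression on the right increases with $K$, which proves the claim. □

For $\beta>2$, a graph of diameter $D$ is therefore slower than the ring by a factor of order at least $\min\{N,K_0\}^{1/\beta}/D$. For example, take $\beta=3$, $b=1$, $L=\lambda R$ and $\epsilon=6LR/\sqrt n$. The ring needs time of order $n^{2/3}$. The clique needs $\Omega(n^{5/6})$, and an expander needs $\Omega(n^{5/6}/\ln n)$.

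For $\delta\ge1$ and $1<\beta<3$, part *ii)* shows that every symmetric consensus matrix loses a power of $K_0$, up to logarithmic factors. Indeed, $(\beta+1)/(2\beta)$ exceeds both $1/\beta$ and $1-1/\beta$ in this range. At $\beta=2$, the ring bound (12) is $O(\sqrt{NK_0}\ln(2K_0))$, so the conclusion holds there too.

## VI. Related work and Discussion

The problem and the timing model come from [1], whose iteration bounds build on [2], [3]. Our ranking of topologies differs from the one in [1] because we use the randomness of the partition and compute the waiting time from (2) without approximation.

The weak effect of topology on the number of iterations was studied in [4]. Vogels, Hendrikx and Jaggi [12] introduced an effective number of neighbours based on a random walk, which is close in spirit to our reach. Takezawa, Koloskova and Stich [13] replaced the spectral gap by a quantity involving the whole spectrum. These works do not give lower bounds on the time lost to stragglers.

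The closest antecedent of Sect. III is the work of Richards and Rebeschini [6]. For unconstrained problems, they reach statistical accuracy in about $m/\gamma$ iterations, where $\gamma$ is the spectral gap. The stability recursion in Proposition III.1 is theirs, and also appears in [7]. We apply it to the loss of an executor at a nearby iterate, which avoids any estimate of the consensus error. The product $b\delta=L^2/(\lambda\epsilon)$ is the familiar largest useful mini-batch size of non-accelerated stochastic gradient descent [16].

The link between tandem queues and last-passage times is classical [17], as is the use of stochastic orders for fork-join networks [18]. Zeng, Tan and Xia [14] give conditions for throughput to remain positive in growing networks with heavy tails. Baslingker, Spivak and Virág [10] estimate lattice last-passage times up to constants, including the logarithmic correction at tail index two. These results concern given networks. Proposition IV.1 compares all dependency graphs with one planar model, in terms of the amount of learning they allow. Tyurin and Richtárik [15] obtain nearly optimal time complexities in a different, asynchronous model, with prescribed bounds on computation and communication times.

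Theorem V.1 is a worst-case statement for the updates (1) on static graphs. It does not cover momentum, gradient tracking, skipped stragglers, or training accuracies below the range (3). The hard instance uses the feasible set $X$, so we do not claim the same lower bound for the subclass of unconstrained problems. The constants are large and have not been optimized. The theorem therefore identifies scaling laws and does not fix the exact best degree for a particular cluster.

## VII. Conclusions

For shuffled data, the reach determines whether a node can attain a given accuracy, and it also forces a minimum waiting time in every dependency graph. Directed rings meet this minimum up to a universal constant, for every distribution of the computation times. The resulting rule is to give each executor about $\max\{1,L^2/(\lambda b\epsilon)\}$ predecessors and to orient all links in the same direction.

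## References

[1] G. Neglia, G. Calbi, D. Towsley, and G. Vardoyan, "The role of network topology for distributed machine learning," in *Proc. of IEEE INFOCOM*, 2019.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automat. Contr.*, vol. 54, no. 1, 2009.

[3] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Automat. Contr.*, vol. 57, no. 3, 2012.

[4] G. Neglia, C. Xu, D. Towsley, and G. Calbi, "Decentralized gradient methods: does topology matter?" in *Proc. of AISTATS*, 2020.

[5] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," in *Proc. of ICML*, 2016.

[6] D. Richards and P. Rebeschini, "Graph-dependent implicit regularisation for distributed stochastic subgradient descent," *J. Mach. Learn. Res.*, vol. 21, 2020.

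[7] B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, and G. Neglia, "Improved stability and generalization guarantees of the decentralized SGD algorithm," in *Proc. of ICML*, 2024.

[8] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten, "Greedy lattice animals I: Upper bounds," *Ann. Appl. Probab.*, vol. 3, 1993.

[9] J. B. Martin, "Linear growth for greedy lattice animals," *Stochastic Process. Appl.*, vol. 98, 2002.

[10] J. Baslingker, D. Spivak, and B. Virág, "The shape function of last passage percolation up to constants," arXiv:2611.24319, 2026.

[11] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[12] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. of NeurIPS*, 2022.

[13] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

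[14] Y. Zeng, J. Tan, and C. H. Xia, "Fork and join queueing networks with heavy tails: Scaling dimension and throughput limit," *J. ACM*, vol. 68, no. 3, 2021.

[15] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[16] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, "Optimal distributed online prediction using mini-batches," *J. Mach. Learn. Res.*, vol. 13, 2012.

[17] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, vol. 1, 1991.

[18] F. Baccelli, W. A. Massey, and D. Towsley, "Acyclic fork-join queuing networks," *J. ACM*, vol. 36, no. 3, 1989.
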